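# How Many Observations Does the Diagonal Cost? A Sharp Bound for Pseudo-Likelihood Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The CONCORD pseudo-likelihood is usually analyzed with the diagonal of the parameter matrix given, whereas its algorithms estimate the diagonal together with the edges. We ask how many additional observations this requires. A parameter count suggests one, and existing bounds allow the sample size to double. We determine the worst case exactly. If $n$ observations determine the edge weights of a graph when the diagonal is known, then $n+\lfloor(1+\sqrt{8n+1})/2\rfloor$ observations determine the whole matrix. This holds for every graph, whatever its number of vertices, and is best possible for every $n$. Thus the Ledermann bound of factor analysis, which is the case of a complete graph, governs all graphs. It follows that the sample size needed by CONCORD lies between $g-\sqrt{2g}$ and $g$, where $g$ is the generic completion rank of the graph. It also follows that a graph selected by CONCORD from $n$ observations can be refitted without a penalty after about $\sqrt{2n}$ more, and that this many can be necessary.

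## 1 Introduction

### 1.1 Background

Pseudo-likelihood methods estimate a partial correlation graph by coupling the regressions of each variable on the others. Let $Y\in\mathbb R^{n\times p}$ be a matrix of mean-zero observations and let $S=Y^TY/n$. The CONCORD method of Khare, Oh and Rajaratnam [1] minimizes

$$
Q_{\rm con}(\Omega)=h_1(\Omega)+\lambda\|\Omega_X\|_1,\qquad h_1(\Omega)=-\log\det\Omega_D+\tfrac12\operatorname{tr}(\Omega S\Omega), \tag{1}
$$

over symmetric matrices with positive diagonal. Here $\Omega_D$ and $\Omega_X$ are the diagonal and off-diagonal parts of $\Omega$. The proximal gradient methods of Oh, Dalal, Khare and Rajaratnam [2] optimize both parts. The consistency theorem in [1], on the other hand, assumes that an accurate diagonal is supplied in advance (see the discussion in [3]).

The number of observations needed to fit a given graph $G$ has been studied mainly for the Gaussian likelihood. There it is called the maximum likelihood threshold $\operatorname{mlt}(G)$, and it is at most the generic completion rank $\operatorname{gcr}(G)$. We refer to [4, 5, 6, 7] for this literature. Roycraft and Rajaratnam [8] introduced the corresponding threshold for CONCORD, which we denote by $n_{\rm con}(G)$, and proved

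$$
\operatorname{mlt}(G)\le n_{\rm con}(G)\le \operatorname{gcr}(G)\le \operatorname{degeneracy}(G)+1. \tag{2}
$$

The gap in (2) can be wide. For the complete bipartite graph $K_{m,m}$, the first term has order $\sqrt m$ and the third has order $m$ [6].

### 1.2 The cost of the diagonal

In the supplement of [2], the quadratic term of (1) is written, up to a constant factor, as $\|A_1x_1+A_2x_2\|^2$. The vector $x_1$ lists the diagonal entries of $\Omega$, and $x_2$ lists the off-diagonal entries. Suppose that $n$ observations make the columns of $A_2$ indexed by the edges of $G$ linearly independent, so that the problem with known diagonal has a unique solution. *How many observations are needed once the columns of $A_1$ are added?*

The diagonal has $p$ parameters and an observation supplies $p$ numbers, so one might expect $n+1$. This fails for complete graphs, where the question reduces to the dimension count behind Ledermann's bound in factor analysis [9, 10]. For a general graph, independence implies that any $u$ vertices span at most $nu$ edges. The degeneracy is then at most $2n$, and (2) gives the bound $2n+1$. We are not aware of an earlier bound with a leading constant below $2$.

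We prove that the worst-case answer is exactly

$$
\phi(n)=n+\max\Big\{c\in\mathbb N:\tbinom c2\le n\Big\}=n+\Big\lfloor\frac{1+\sqrt{8n+1}}2\Big\rfloor . \tag{3}
$$

This determines $n_{\rm con}(G)$ asymptotically for all graphs: in (2), it always lies close to $\operatorname{gcr}(G)$. It also gives a sharp guarantee for refitting a selected graph. Ali et al. [3] showed that some CONCORD estimate has at most $np$ edges, and Bernstein and Outlaw [11] studied by simulation whether graphs selected by the graphical lasso can be refitted.

The proof compares the linear dependencies among the columns of $[A_1\ A_2]$ at different sample sizes. These dependencies are the equilibrium stresses of rigidity theory [5, 7]. The span of their columns is the orthogonal complement of the shared stress kernel of Gortler, Healy and Thurston [12], which was studied further by Garamvölgyi [13]. Differentiating such dependencies is a classical device in the theory of secant varieties [14]. The new step combines this device with the rescaling of a single variable, and yields inequalities that are tight for complete graphs.

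## 2 CONCORD on a given graph

### 2.1 Stresses

An *entry* is an unordered pair $ij$ of indices, with $i=j$ allowed. Let $D$ be the set of diagonal entries. For a set $C$ of entries, let $\mathbb S_C$ be the space of symmetric matrices that vanish outside $C$, and put

$$
\mathcal K_C(Y)=\{W\in\mathbb S_C: YW=0\}.
$$

We call the elements of this space *stresses*. Since $A_1x_1+A_2x_2$ lists the entries of $Y\Omega$, stresses are the linear dependencies among the columns of $[A_1\ A_2]$ indexed by $C$.

Let $k_n(C)$ be the minimum of $\dim\mathcal K_C(Y)$ over $Y\in\mathbb R^{n\times p}$. Rank is determined by minors, so the minimum is attained outside a proper algebraic subset. For the same reason, $k_n(C)$ is the dimension over the field of rational functions when the entries of $Y$ are indeterminates.

Fitting a graph $G$ with edge set $E$ means minimizing $h_1$ over the matrices in $\mathbb S_{E\cup D}$ with positive diagonal. We include the short proof of the following criterion.

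**Lemma 2.1** ([8, Lemma 1]). *This problem has a unique minimizer if and only if no nonzero $W\in\mathcal K_{E\cup D}(Y)$ has a nonnegative diagonal.*

*Proof.* If such a $W$ exists, then $h_1(\Omega+tW)$ is nonincreasing in $t\ge0$, so there cannot be a unique minimizer.

Otherwise, compactness gives $c>0$ such that $\|Y\Omega\|_F\ge c\|\Omega\|_F$ for all $\Omega\in\mathbb S_{E\cup D}$ with nonnegative diagonal. The level sets of $h_1$ are then compact, so a minimizer exists. By strict convexity, any two minimizers have the same $\Omega_D$ and the same $Y\Omega$. Their difference is a stress with zero diagonal, and hence is zero. ∎

### 2.2 Three sample size thresholds

Each of the following is the least $n\ge1$ with the stated property.

| Threshold | Property | Meaning for almost every $Y$ |
|---|---|---|
| $n_X(G)$ | $k_n(E)=0$ | The fit with known diagonal is unique. |
| $n_{\rm con}(G)$ | The criterion of Lemma 2.1 holds for almost every $Y$. | The joint fit exists and is unique. |
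| $\operatorname{gcr}(G)$ | $k_n(E\cup D)=0$ | The quadratic term of $h_1$ is positive definite on $\mathbb S_{E\cup D}$. |

Each property persists when rows are added to $Y$. By Lemma 2.1,

$$
n_X(G)\le n_{\rm con}(G)\le\operatorname{gcr}(G). \tag{4}
$$

Our definition of $\operatorname{gcr}(G)$ is equivalent to the usual one [5, 6]: it is the least rank of a complex symmetric completion of generic values on $E\cup D$. Likewise, if $E\neq\emptyset$, then $n_X(G)$ is the least such rank when the diagonal is left free. The proofs below do not use these interpretations.

### 2.3 Computational complexity

Both outer terms of (4) can be computed in randomized polynomial time, by evaluating the ranks of submatrices of $[A_1\ A_2]$ at a random integer matrix $Y$. The middle term involves sign conditions, which may hold on one open set of data and fail on another. The next section shows that the two rank computations always confine it to a short interval.

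## 3 Sample Size Analysis

We first study a minimal set of entries that carries a stress for $N$ observations. We show that removing observations creates new stresses at a rate proportional to the number of variables involved. The main theorem follows because, once the dimension of the stress space exceeds the number of diagonal entries, some nonzero stress has zero diagonal.

Fix $N\ge1$. Call $C$ an *$N$-circuit* if it is minimal under inclusion subject to $k_N(C)\ge1$. Let $v$ be the number of indices occurring in $C$, and let $d\le v$ be the number of diagonal entries in $C$. We discard all other indices and work with $v\times v$ matrices.

Let $y_1,\dots,y_N$ be column vectors of indeterminates $y_{ai}$, representing the observations. Let $F$ be the field of real rational functions in these indeterminates. In Lemma 3.1 and Theorem 3.2, all vector spaces, including $\mathbb S_C$, are taken over $F$. For $0\le t\le N$, define

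$$
\mathcal K_t=\{W\in\mathbb S_C: Wy_1=\dots=Wy_t=0\},\qquad
\mathcal R_t=\operatorname{span}\{We_i: W\in\mathcal K_t,\ 1\le i\le v\}.
$$

Thus $\dim\mathcal K_t=k_t(C)$. Put $r_t=\dim\mathcal R_t$ and, for $t\ge1$, put $\delta_t=k_{t-1}(C)-k_t(C)$.

By minimality, every nonzero element of $\mathcal K_N$ is nonzero at every entry of $C$. Two independent elements could be combined to cancel an entry, so $\mathcal K_N$ is spanned by a single matrix $W^\circ=(w_{ij})$. The graph formed by $C$ is connected, because each block of a block diagonal stress is itself a stress.

**Lemma 3.1.** *For an $N$-circuit and $1\le t\le N$,*

$$
\begin{aligned}
&\text{(a)}\quad r_t\le\delta_t, &\qquad&\text{(b)}\quad d\le r_t+t(\delta_t-r_t),\\
&\text{(c)}\quad v\le r_t+t(r_{t-1}-r_t), &&\text{(d)}\quad v\le (N+1)\,r_N .
\end{aligned}
$$

*Proof.* Fix $t$. For $1\le a\le t$, leave out the $a$-th observation and define

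$$
\mathcal K^a=\{W\in\mathbb S_C: Wy_b=0\text{ for all }b\le t,\ b\ne a\},\qquad
\mathcal U^a=\{Wy_a: W\in\mathcal K^a\}.
$$

Let $\mathcal R^a$ be the span of all columns of all matrices in $\mathcal K^a$. Exchanging $y_a$ and $y_t$ defines an automorphism of $F$ that carries $\mathcal K^a$ to $\mathcal K_{t-1}$. Moreover, the map $W\mapsto Wy_a$ on $\mathcal K^a$ has kernel $\mathcal K_t$. Therefore

$$
\dim\mathcal R^a=r_{t-1},\qquad \dim\mathcal U^a=\delta_t. \tag{5}
$$

Write $\partial_{ai}=\partial/\partial y_{ai}$, applied entrywise. This operation preserves $\mathbb S_C$. For $W\in\mathcal K_t$ and $a,b\le t$, differentiating the identity $Wy_b=0$ once and twice gives

$$
(\partial_{ai}W)\,y_b=-\mathbb 1_{a=b}\,We_i,\qquad
(\partial_{ai}^2W)\,y_b=-2\cdot\mathbb 1_{a=b}\,(\partial_{ai}W)e_i . \tag{6}
$$

The cases $b\neq a$ show that $\partial_{ai}W$ and $\partial_{ai}^2W$ belong to $\mathcal K^a$. Together with the case $b=a$, this gives, for all $i$ and $j$,

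$$
We_i\in\mathcal U^a,\qquad (\partial_{ai}W)e_i\in\mathcal U^a,\qquad (\partial_{ai}W)e_j\in\mathcal R^a. \tag{7}
$$

(a) *One observation.* The first inclusion in (7) gives $\mathcal R_t\subseteq\mathcal U^a$. Now use (5).

(b) *Diagonal entries.* Note that $W^\circ\in\mathcal K_N\subseteq\mathcal K_t$. For an index $i$, consider

$$
X_i=\sum_{a=1}^t y_{ai}\,\partial_{ai}W^\circ+e_ie_i^TW^\circ+W^\circ e_ie_i^T .
$$

This is the first-order effect of rescaling the $i$-th variable in the first $t$ observations, together with row and column $i$ of $W^\circ$. The matrix $X_i$ lies in $\mathbb S_C$. For $b\le t$, equation (6) gives

$$
X_iy_b=-y_{bi}W^\circ e_i+0+y_{bi}W^\circ e_i=0 .
$$

Hence $X_i\in\mathcal K_t$, and its columns lie in $\mathcal R_t$. Since also $W^\circ e_i\in\mathcal R_t$, the $j$-th column of $X_i$ yields

$$
w_{ij}\,e_i\equiv-\sum_{a=1}^t y_{ai}\,(\partial_{ai}W^\circ)e_j \pmod{\mathcal R_t}. \tag{8}
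$$

Suppose $ii\in C$, so that $w_{ii}\ne0$. Taking $j=i$ in (8) and using (7), we obtain $e_i\in\mathcal U^1+\dots+\mathcal U^t$. This sum therefore has dimension at least $d$. Each summand has dimension $\delta_t$ and contains $\mathcal R_t$, so the sum has dimension at most $r_t+t(\delta_t-r_t)$.

(c) *All variables.* For every $i$ there is a $j$ with $w_{ij}\ne0$. By (7) and (8), every $e_i$ lies in $\mathcal R^1+\dots+\mathcal R^t$. Each summand has dimension $r_{t-1}$ and contains $\mathcal R_t$, which proves the inequality.

(d) *Rank of the stress.* We have $r_N=\operatorname{rank}W^\circ$. Let $\mathcal T$ be the space of diagonal matrices $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_v)$ such that $W^\circ\Theta y_a=0$ for all $a\le N$. Each $a$ imposes at most $r_N$ linear conditions, so

$$
\dim\mathcal T\ge v-Nr_N.
$$

For $\Theta\in\mathcal T$, the matrix $\Theta W^\circ+W^\circ\Theta$ lies in $\mathcal K_N$, and so equals $\gamma W^\circ$ for some $\gamma\in F$. Thus $\theta_i+\theta_j=\gamma$ for all $ij\in C$. By connectedness, $\gamma$ and any one $\theta_i$ determine $\Theta$. Hence $\dim\mathcal T\le2$, and $\dim\mathcal T\le1$ if $C$ contains a diagonal entry.

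If $r_N\ge2$, we get $v\le Nr_N+2\le(N+1)r_N$. If $r_N=1$, then $w_{ii}w_{jj}=w_{ij}^2$ for all $i,j$. In that case $C$ contains a diagonal entry, and $v\le N+1$. ∎

**Theorem 3.2.** *Let $C$ be an $N$-circuit with $v$ indices and $d$ diagonal entries, and put $g=N+1$. For $0\le n\le N$,*

$$
k_n(C)\ \ge\ 1+\frac vg\binom{g-n}2 \tag{9}
$$

*and*

$$
k_n(C)\ \ge\ 1+\frac dg\left[\binom{g-n+1}2-1\right]. \tag{10}
$$

*Proof.* Parts (d) and (c) of Lemma 3.1 can be written as

$$
v-r_N\le\frac{vN}g,\qquad v-r_{t-1}\le\frac{t-1}t\,(v-r_t).
$$

Downward induction gives $v-r_t\le vt/g$. With part (a), this yields

$$
\delta_t\ge r_t\ge\frac{v(g-t)}g\qquad(1\le t\le N). \tag{11}
$$

Since $v\ge d$, inequality (11) also gives $d-r_t\le dt/g$. Part (b) says that $d-\delta_t\le\frac{t-1}t(d-r_t)$. Therefore

$$
\delta_t\ge\frac{d(g-t+1)}g\qquad(1\le t\le N). \tag{12}
$$

Finally, $k_n(C)=1+\sum_{t=n+1}^N\delta_t$. Summing (11) gives (9), and summing (12) gives (10). ∎

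We can now answer the question of Section 1.2.

**Theorem 3.3.** *Every graph $G$ satisfies*

$$
n_X(G)\le n_{\rm con}(G)\le\operatorname{gcr}(G)\le\phi\big(n_X(G)\big).
$$

*For every $n\ge1$, there is a graph with $n_X(G)=n$ and $n_{\rm con}(G)=\operatorname{gcr}(G)=\phi(n)$.*

*Proof.* (a) *Upper bound.* Put $n=n_X(G)$ and $g=\operatorname{gcr}(G)$. In view of (4), we only need to show $g\le\phi(n)$, and we may assume $g>n$. Then $N=g-1\ge n$, and $E\cup D$ contains an $N$-circuit $C$. Let $d$ be its number of diagonal entries.

Since $k_n(E)=0$, a stress on $C$ for $n$ generic observations is determined by its diagonal. Hence $1\le k_n(C)\le d$. Comparing this with (10) gives

$$
\frac dg\left[\binom{g-n+1}2-1\right]<d .
$$

As $d\geq1$ and the binomial coefficient is an integer, we conclude that

$$
\binom{g-n+1}2\le g. \tag{13}
$$

Subtracting $g-n$ from both sides gives $\binom{g-n}2\le n$. By (3), this means $g\le\phi(n)$.

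(b) *Sharpness.* This part is the classical count for complete graphs. Let $p=\phi(n)$ and $c=p-n$, so that $\binom{c+1}2\le p$. Choose $\Gamma\in\mathbb R^{p\times c}$ whose rows include all vectors $e_a^T$ and $(e_a+e_b)^T$ with $a<b$. Choose $Y\in\mathbb R^{n\times p}$ whose kernel is the column space of $\Gamma$.

The symmetric solutions of $YW=0$ are the matrices $W=\Gamma M\Gamma^T$ with $M$ symmetric. If $W$ has zero diagonal, then $M=0$ by the choice of rows. Thus $n_X(K_p)\le n$.

With fewer than $p$ observations, there is always a vector $u\ne0$ with $Yu=0$, and $uu^T$ is a stress with nonnegative diagonal. With $p$ generic observations there is no nonzero stress. Hence $n_{\rm con}(K_p)=\operatorname{gcr}(K_p)=p$. Part (a) now gives $\phi(n)\le\phi(n_X(K_p))$. Since $\phi$ is strictly increasing, $n_X(K_p)=n$. ∎

**Corollary 3.4.** *For every graph $G$, with $g=\operatorname{gcr}(G)$,*

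$$
g-\sqrt{2g}\ <\ \frac{2g+1-\sqrt{8g+1}}2\ \le\ n_X(G)\ \le\ n_{\rm con}(G)\ \le\ g .
$$

*Proof.* Inequality (13) also holds when $g=n$. Solve it for $n$ and use (4). ∎

The second expression is Ledermann's bound for $g$ variables. Here the generic completion rank takes the place of the number of variables, which may be arbitrarily larger. In particular, $n_{\rm con}(G)/\operatorname{gcr}(G)\to1$ uniformly over all graphs as $\operatorname{gcr}(G)\to\infty$.

## 4 Applications & Examples

Section 4.1 treats graphs selected from the data, and Section 4.2 treats the cost of additional edges. Section 4.3 shows that $n_{\rm con}$ can differ from each of its neighbors in (2).

### 4.1 Refitting a selected graph

Suppose that $\lambda>0$ and that $Y$ has no zero column. By [2, Theorem 3.1], the diagonal entries are bounded above and away from zero on each level set of $Q_{\rm con}$. The penalty then bounds the other entries, so a minimizer exists.

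A *selected graph* is the off-diagonal support of a minimizer, chosen minimal under inclusion among such supports. When the minimizer is unique, this is simply its graph.

**Theorem 4.1.** *If $Y$ has rank $n$, then every selected graph $\hat G$, for every $\lambda>0$, satisfies $\operatorname{gcr}(\hat G)\le\phi(n)$.*

*Let $Y'$ be a random data matrix with a density and at least $\phi(n)$ rows. Then, almost surely, the unpenalized CONCORD estimate and the Gaussian maximum likelihood estimate on $\hat G$, computed from $Y'$, exist and are unique. The matrix $Y'$ may contain the observations used for selection.*

*Proof.* We first use the standard support reduction argument for the lasso [15, 3]. Let $\hat\Omega$ be a minimizer with graph $\hat G$ and edge set $\hat E$, and suppose that $0\ne W\in\mathcal K_{\hat E}(Y)$. Then $h_1(\hat\Omega+tW)$ is constant in $t$.

Consider the largest closed interval around $0$ on which no entry in $\hat E$ takes the opposite sign. The penalty is affine on this interval and is minimized at the interior point $0$, so it is constant. Since $W\neq0$, the interval has a finite endpoint. That endpoint gives a minimizer with a smaller graph, a contradiction.

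Thus $\mathcal K_{\hat E}(Y)=0$. Replacing $Y$ by $n$ rows with the same span shows that $n_X(\hat G)\le n$, and Theorem 3.3 gives the first claim.

There are finitely many graphs on $p$ vertices. Almost surely, therefore, $\mathcal K_{E\cup D}(Y')=0$ holds simultaneously for all graphs of generic completion rank at most $\phi(n)$. Lemma 2.1 gives the claim for CONCORD. The Gaussian estimate exists and is unique exactly when there is no nonzero positive semidefinite stress [8, Lemma 2], which gives the remaining claim. ∎

For illustration, the breast cancer data in [2] have $266$ patients and $4433$ genes. Since $\phi(266)=289$, another $23$ patients suffice to refit any selected graph. The degeneracy bound of Section 1.2 would ask for $533$ patients in total.

The next proposition shows that Theorem 4.1 is sharp for infinitely many $n$. It is proved in Supplemental Section A.1.

**Proposition 4.2.** *Let $m\ge6$, $n=\binom{m-1}2$ and $p=\phi(n)=\binom m2$. For every $\lambda>0$, there is a nonempty open set of matrices $Y\in\mathbb R^{n\times p}$ on which every minimizer of $Q_{\rm con}$ has graph $K_p$.*

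On this set, neither refit is possible with fewer than $\phi(n)$ observations, because a stress $uu^T$ remains.

### 4.2 Additional edges

Inequality (9) gives a similar square-root bound when the added parameters are edges, such as false positives.

**Theorem 4.3.** *Let $s>0$, and let $G'$ be obtained from $G$ by adding edges, at most $s|U|$ of which lie within any vertex set $U$. Put $g=\operatorname{gcr}(G)$ and $g'=\operatorname{gcr}(G')$. Then*

$$
\binom{g'-g}2<s\,g',\qquad\text{and hence}\qquad g'<g+\sqrt{2sg}+2s+1 .
$$

*Proof.* We may assume $g'>g$. Choose a $(g'-1)$-circuit $C\subseteq E(G')\cup D$, with $v$ indices. For $g$ generic observations, a stress on $C$ is determined by its values on the added edges. Hence $k_g(C)\le sv$, and (9) gives the first inequality. With $c=g'-g$, this reads $c^2-(2s+1)c<2sg$, which implies the second. ∎

For matchings, where $s=\frac12$, the first inequality is sharp to within one observation. Let $G'=K_p$ with $p\geq4$ even, and let $G$ be $G'$ with a perfect matching removed. Let $c$ be the largest integer with $\binom{c+1}2\le p/2$.

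In the construction of Theorem 3.3(b), choose the rows of $\Gamma$ so that every pair $(e_a^T,e_b^T)$ with $a\le b\le c$ occurs at the two ends of some removed edge. If $\Gamma M\Gamma^T$ vanishes on the matching, then $M=0$. Thus $g'-g\ge c$, while Theorem 4.3 gives $g'-g\le c+1$.

### 4.3 Comparison of the thresholds

The Gaussian threshold has no analogue of Corollary 3.4. For $K_{m,m}$ it has order $\sqrt m$ [6]. In contrast, with fewer than $m$ observations there are nonzero vectors $u,w\in\ker Y$ supported on opposite sides of the bipartition. The stress $uw^T+wu^T$ has zero diagonal, so $n_{\rm con}(K_{m,m})\ge m$.

Corollary 3.4 might suggest that $n_{\rm con}$ always equals the generic completion rank. The following example, verified in Supplemental Section A.2, shows that it does not.

**Proposition 4.4.** *Let $G$ consist of disjoint copies of $K_3$ and $K_4$, together with six pairwise nonadjacent vertices, each joined to all seven clique vertices. Then $n_{\rm con}(G)=6$ and $\operatorname{gcr}(G)=7$.*

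This graph is $6$-connected. The further lower bound by connectivity plus one that is quoted in [8] therefore does not hold for thresholds defined by almost every $Y$, and we have omitted it from (2).

## 5 Conclusion

If $n$ observations suffice to fit a graph with known diagonal, then estimating the diagonal costs at most $\lfloor(1+\sqrt{8n+1})/2\rfloor$ more, and complete graphs attain this cost. Consequently, the generic completion rank gives the CONCORD threshold of every graph up to a square-root error. The same bound gives a sharp sample size for refitting selected graphs.

These results concern existence and uniqueness of the estimates, not their statistical accuracy. We have not determined whether $\operatorname{gcr}(G)-n_{\rm con}(G)$ is bounded by an absolute constant.

## Supplementary Materials

## A Proofs for the examples

### A.1 Proof of Proposition 4.2

Replacing $(Y,\lambda,\Omega)$ by $(tY,t\lambda,\Omega/t)$ with $t>0$ changes $Q_{\rm con}$ by a constant. We may therefore take $\lambda=1/(2m-7)$.

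(a) *Construction.* Index the $p$ variables by the edges of $K_m$, and let $B$ be the $m\times p$ vertex–edge incidence matrix. With $J$ denoting an all-ones matrix, put

$$
Z=2B^TB-J-3I .
$$

This matrix has zero diagonal and off-diagonal entries $\pm1$. Up to sign it is the Seidel matrix of the triangular graph, familiar from the theory of equiangular lines [16]. From $BB^T=(m-2)I+J$, its eigenvalues are:

- $2m-7$ on $\mathcal V=\{B^Tx:x\perp\mathbf 1\}$, which has dimension $m-1$;
- $4m-7-p$ on the all-ones vector;
- $-3$ on $\ker B$.

For $m\ge6$ we have $p>2m$, so the first eigenvalue is strictly the largest. Define

$$
\Omega^*=I+Z/p,\qquad S=(I-\lambda Z)(\Omega^*)^{-1}.
$$

The matrix $\Omega^*$ is positive definite by diagonal dominance, and it commutes with $Z$. Hence $S$ is positive semidefinite with kernel $\mathcal V$. Its rank is $p-(m-1)=n$, so $S=Y_0^TY_0/n$ for some $Y_0\in\mathbb R^{n\times p}$.

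The off-diagonal signs of $\Omega^*$ are given by $Z$, and

$$
-(\Omega^*_D)^{-1}+\tfrac12(S\Omega^*+\Omega^*S)+\lambda Z=0 .
$$

This is the optimality condition for (1), so $\Omega^*$ is a minimizer at $Y_0$.

(b) *Uniqueness.* As in Lemma 2.1, two minimizers differ by a symmetric matrix $W$ with zero diagonal and $Y_0W=0$. Such a matrix has the form $W=B^TMB$, where $M$ is symmetric and $M\mathbf 1=0$. The zero diagonal gives

$$
M_{aa}+M_{bb}+2M_{ab}=0\qquad(a\ne b).
$$

Summing over $b\ne a$ gives $(m-4)M_{aa}+\operatorname{tr}M=0$. Summing this over $a$ gives $\operatorname{tr}M=0$. Hence every $M_{aa}$ vanishes, and then $M=0$.

(c) *Stability.* Choose a closed ball around $\Omega^*$ on which the diagonal is positive and no off-diagonal entry vanishes. At $Y_0$, the objective is strictly larger on the boundary of this ball than at its center. By compactness, the same holds for all $Y$ near $Y_0$. By convexity, every minimizer for such a $Y$ lies in the ball, and so has graph $K_p$. ∎

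### A.2 Proof of Proposition 4.4

Let $V_0$ be the set of six nonadjacent vertices, and let $V_1,V_2$ be the two cliques. Take six generic observations, and split the columns accordingly as $Y=[Y_0\ Y_1\ Y_2]$. A matrix $W\in\mathbb S_{E\cup D}$ has the form

$$
W=\begin{pmatrix}W_0&H\\H^T&W_1\oplus W_2\end{pmatrix},
$$

where $W_0$ is diagonal, $W_1$ and $W_2$ are symmetric, and $H$ is arbitrary. Since $Y_0$ is invertible, $YW=0$ is equivalent to $H=-Y_0^{-1}[Y_1W_1\ \ Y_2W_2]$ together with

$$
Y_0W_0Y_0^T=Y_1W_1Y_1^T+Y_2W_2Y_2^T. \tag{14}
$$

The column spaces of $Y_1$ and $Y_2$ have dimensions $3$ and $4$ in $\mathbb R^6$. They meet in a line, spanned by $Y_1c_1=Y_2c_2$ for some nonzero $c_1,c_2$. If the right side of (14) vanishes, both of its terms have column space in this line. It therefore vanishes exactly when $(W_1,W_2)$ is a multiple of $(c_1c_1^T,-c_2c_2^T)$. Consequently, the right side ranges over a subspace of dimension $6+10-1=15$ in the $21$-dimensional space of symmetric $6\times6$ matrices.

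Matrices of the form $zz^T$ span the latter space, so some six of them are independent modulo this subspace. The same then holds for six generic vectors $z$, and in particular for the columns of $Y_0$. Thus (14) forces $W_0=0$.

It follows that the stress space is a line, and its generator has diagonal entries of both signs. Lemma 2.1 gives $n_{\rm con}(G)\le6$. A seventh generic observation is not in the kernel of this generator, so $\operatorname{gcr}(G)=7$. Finally, $G$ contains $K_{6,6}$, so the argument of Section 4.3 gives $n_{\rm con}(G)\ge6$. ∎
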